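# Robust Filtering under Measurement Outliers of Unknown Duration: Sharp Error Growth for Systems with Polynomial Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**—A filter facing a run of corrupted measurements rarely knows when the run began. This paper determines how fast its worst-case mean-square error must grow with the duration of the run, when the outlier values are arbitrary and every sensor can be affected. We consider discrete-time nonlinear systems with a known initial state. The state must be recoverable from any fixed, sufficiently large number of clean samples, and the error and sensitivity of dead reckoning must grow at most polynomially. When the size of the dead-reckoning error has the same law from every starting point, a series test gives the optimal growth, including its constant. A multiscale saturated filter approaches this optimum while adding arbitrarily little to the clean-data error of any given filter. For nondegenerate linear systems with spectral radius one and Gaussian process noise, the optimum is $2P\log P$, where $P$ is the largest dead-reckoning variance over the effective outlier duration. For symmetric power-law process noise, the logarithmic penalty gives way to a polynomial one when the tail index is below four times the size of the largest unit-circle Jordan block. We also obtain the exact constant for a mobile robot with constant inputs. In these examples the filter needs only polylogarithmic memory and computation per sample.

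**Index Terms**—Robust estimation, measurement outlier, innovation saturation, minimax adaptation, dead reckoning, localization.

## I. Introduction

A navigation filter that loses its measurements for $N$ steps can fall back on dead reckoning, and the resulting error is well understood. Outliers are harder to deal with. The measurements keep arriving, they can leave the truth slowly enough to look plausible, and the filter does not know how far back the last reliable one lies. The filter must therefore serve every duration at once, including duration zero. This paper asks how much worse than dead reckoning it has to be.

*Literature review.* Fang, Haile and Wang [1] introduced the innovation-saturated extended Kalman filter (IS-EKF). Their aim was to reject outliers of any magnitude, type and duration, cheaply and without redundant sensors. Long durations are what they emphasize in comparison with the stubborn observer [2]. However, their error bound concerns noise-free linear systems and increases with the outlier amplitude, and their evidence on duration is numerical. Other saturated estimators are developed in [3], [4].

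A second line of work bounds the error independently of the amplitude. The batch estimator in [5] does so when the number of outliers is below a threshold, and [6] gives an amplitude-independent bound for moving horizon estimation. Chen, Koehler, Moitra and Yau [7] compete with an oracle that knows the outlier times, for power-bounded linear systems with randomly timed outliers. They also show that such a guarantee fails for adversarial timing. In navigation, gradual spoofing is studied in [8], and banks of innovation monitors are used to detect slow faults in [9]. To our knowledge, the optimal error as a function of an unknown duration has not been determined, even for a scalar random walk.

The closest ideas come from statistics. We select a time scale by a variant of Lepski's method [10], and our lower bound follows the logic of the constrained risk inequality of Brown and Low [11]. Both works exhibit logarithmic penalties for unknown smoothness. Jain, Orlitsky and Ravindrakumar [12] show that an unknown contamination level costs only a constant factor when the guarantees for all larger levels hold simultaneously. For the mean-square filtering error studied here, the cost turns out to be unbounded.

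*Statement of contribution.* First, we construct a multiscale saturated filter (MSF) for nonlinear, non-Gaussian systems that satisfy an observability condition and have polynomial drift (Assumptions 1 and 2). It handles arbitrary outlier values and times, including long bursts on top of a permanent outlier rate of any prescribed value below $1/2$ (Theorem 1). Second, we prove a lower bound for all filters (Theorem 2). The two bounds match, including the constant, when the law of the dead-reckoning error size does not depend on the starting point (Corollary 1). Third, we give a polylogarithmic implementation for predictors that are linear in finitely many features (Theorem 3). Finally, we evaluate the optimum for nondegenerate linear systems with spectral radius one (Theorems 4 and 5) and for the robot of [1] with constant inputs (Theorem 6). For that robot the optimum has order $N\log N$, whereas the IS-EKF has worst-case mean-square error at least of order $N^2$.

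*Organization.* Section II presents the filter and the general theory. Section III treats linear systems, Section IV treats robot localization, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $\bar\lambda(\cdot)$ is the largest eigenvalue. We write $\mathrm{sat}_\sigma(z)=z\min\{1,\sigma/\|z\|\}$, so that $z_0+\mathrm{sat}_\sigma(z-z_0)$ is the projection of $z$ onto the closed ball of radius $\sigma$ about $z_0$. The letter $c$ denotes positive constants that may change from line to line. They never depend on the time, the duration or the outliers.

## II. MSF for Nonlinear Systems

### A. Model and Performance Measure

Consider
$$
x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h_k(x_k)+d_k+v_k, \tag{1}
$$
where $x_k\in\mathbb R^n$, $x_0$ is known, measurements start at $k=1$, and all the noises $w_k,v_k$ are independent. An *attack* is any random sequence $(d_k)$. It may depend on the filter, on all the noises and on additional randomness. Instant $k$ is an outlier if $d_k\ne0$, and is clean otherwise. A *filter* is any sequence of measurable maps $\hat x_t=\hat x_t(y_1,\dots,y_t)$.

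Fix a background rate $\kappa\in[0,1/2)$ and put $a=1-2\kappa$. We measure duration by the *backlog*
$$
N_t=\max_{0\le j\le t}\big(\#\{k\in(t-j,t]:d_k\neq0\}-\kappa j\big),
$$
as in the duration constraints used for denial of service [13]. For $\kappa=0$, it counts the outliers. For $\kappa>0$, it rises during a burst and drains afterwards. The performance of a filter is the nondecreasing function
$$
M(N)=\sup\big\{\mathbb E\|\hat x_t-x_t\|^2:\ t\ge1,\ \text{attacks with }N_t\le N\text{ a.s.}\big\}.
$$
The filter is not given $N$. The effective duration will turn out to be $\tau=N/a$.

Let $\mathbb P_{k,x}$ be the law of the system started from $x$ at time $k$, and let $y_k^\circ=h_k(x_k)+v_k$. For a given $L$, a *block* is a set $\{k-L+1,\dots,k\}$ with $k\in\{L,2L,\dots\}$.

**Assumption 1.** There is an integer $\nu\ge1$ with the following property. For every $L\ge\nu$ and $\eta>0$, there are $R<\infty$ and measurable maps $g_S$, indexed by the $\nu$-element subsets $S$ of each block, such that
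$$
\mathbb P_{k-L,x}\Big(\max_S\|g_S(y_S^\circ)-x_k\|>R\Big)\le\eta
$$
for every $x$ and every block, where $k$ is the last instant of the block.

Section III shows that a single scalar sensor can be enough for this assumption.

Next, fix dead-reckoning maps $\Phi_{k,t}$, with $\Phi_{k,k}$ the identity. The usual choice is $\Phi_{k,t}(x)=\mathbb E_{k,x}x_t$. Put $\xi_{k,t}=x_t-\Phi_{k,t}(x_k)$ and define
$$
\begin{aligned}
s(j)&=\max_{0\le i\le j}\ \sup_{k,x}\Big[\mathrm{Lip}(\Phi_{k,k+i})+\big(\mathbb E_{k,x}\|\xi_{k,k+i}\|^2\big)^{1/2}\Big],\\
F^+(j,r)&=\max_{0\le i\le j}\ \sup_{k,x}\ \mathbb P_{k,x}(\|\xi_{k,k+i}\|>r),\\
F^-(j,r)&=\max_{0\le i\le j}\ \inf_{k,x}\ \mathbb P_{k,x}(\|\xi_{k,k+i}\|>r).
\end{aligned}
$$
The system is *homogeneous* if the law of $\|\xi_{k,k+i}\|$ under $\mathbb P_{k,x}$ depends only on $i$. We then write $F=F^+=F^-$.

A candidate growth law for the root-mean-square error is a function $\rho$ of the following kind.

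**Assumption 2.** The function $\rho:(0,\infty)\to(0,\infty)$ is nondecreasing and regularly varying with some index $\beta>0$, that is, $\rho(\gamma j)/\rho(j)\to\gamma^\beta$ as $j\to\infty$ for every $\gamma>0$. Moreover, $s(j)$ is finite and $s(j)=o(\rho(j))$.

We set $\rho(0)=0$ and use three standard properties of such functions [14]:
$$
\sup_{j\ge1}\frac{\rho(\gamma j)}{\rho(j)}<\infty,\qquad
\lim_{\gamma\to\infty}\inf_{j\ge1}\frac{\rho(\gamma j)}{\rho(j)}=\infty,\qquad
\sum_{j=1}^{J}\frac{\rho(j)^2}{j}\le c\rho(J)^2. \tag{2}
$$

### B. MSF Architecture

Let $\tilde x_t$ be any base filter, for example the EKF. Choose $\varepsilon\in(0,1)$, $\eta\in(0,a/10)$ and an integer $L\ge\nu/\eta$, and take $R$ from Assumption 1. By (2), there is $G>1$ with
$$
\rho(Gj)\ge(9/\varepsilon)\rho(j)\quad\text{for all }j\ge1. \tag{3}
$$
The integers $\lceil(1+\eta)^i\rceil$, $i\ge0$, are called *scales*. Let $\langle u\rangle$ be the smallest scale strictly larger than $u$, so that $\langle u\rangle\le(1+\eta)u+1$. Scale $\ell$ has the bound
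$$
r_\ell=(1+\varepsilon)\rho(\ell L).
$$
The filter has four steps. Ties are broken by a fixed rule.

*Step 1: summarize each block.* A subset of a block with at least $\nu$ elements is *consistent* if the values $g_S(y_S)$, over its $\nu$-element subsets $S$, have diameter at most $2R$. Let $\hat S$ be a largest consistent subset. Record
$$
\zeta=g_S(y_S)\ \text{ for one $\nu$-element }S\subseteq\hat S,\qquad \omega=\max\{0,\,2|\hat S|/L-1\}.
$$
Such reliability weights go back to Forney's generalized minimum distance decoding [15].

*Step 2: vote.* At time $t$, let the $i$-th most recent complete block end at $k_i$ and have summary $(\zeta_i,\omega_i)$. For $i>\lfloor t/L\rfloor$, pad the list with $k_i=0$, $\zeta_i=x_0$, $\omega_i=1$. In all cases $t-k_i<iL$. With $z_i=\Phi_{k_i,t}(\zeta_i)$, define
$$
V_\ell(z,r)=\frac1\ell\sum_{i=1}^{\ell}\omega_i\big(2\cdot\mathbf 1\{\|z_i-z\|\le r\}-1\big).
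$$
Let $m_\ell$ be a point $z$ of the list $z_1,\dots,z_\ell$ that minimizes $\inf\{r\ge0:V_\ell(z,r)>0\}$. This is a weighted form of the metric median used in [16].

To permit compression, we allow the list at each scale to be replaced by any finite nonempty list with nonnegative weights that changes $V_\ell$ by at most $\eta$, uniformly in $(z,r)$. Then $V_\ell$ and $m_\ell$ refer to the new list.

*Step 3: select a scale.* A scale $u$ is *accepted* if
$$
V_\ell(m_u,r_\ell)\ge a-10\eta\quad\text{for every scale }\ell>Gu. \tag{4}
$$
Let $\hat u$ be the smallest accepted scale, or $1$ if there is none. Put $\ell_1=\langle G\hat u\rangle$ and $\ell_2=\langle2G\ell_1\rangle$.

*Step 4: saturate twice.* For a constant $\sigma>0$, set
$$
\bar x_t=m_{\hat u}+\mathrm{sat}_{r_{\ell_1}}(m_{\ell_2}-m_{\hat u}), \tag{5a}
$$
$$
\hat x_t=\bar x_t+\mathrm{sat}_\sigma(\tilde x_t-\bar x_t). \tag{5b}
$$

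Step 3 finds the shortest window whose estimate the older data do not contradict. Equation (5a) corrects this estimate toward a slower one, within an adaptive bound. That correction is what makes the constant sharp. Equation (5b) recovers the accuracy of the base filter.

### C. Error Analysis

We begin with two properties of the votes. Note that $V_\ell$ cannot decrease when its ball is replaced by a larger one.

**Lemma 1.** (a) If $V_\ell(z,r)+V_\ell(z',r')>0$, then $\|z-z'\|\le r+r'$. (b) If $V_\ell(z,r)>0$, then $\|m_\ell-z\|\le3r$.

*Proof:* If the two balls are disjoint, each list point contributes at most zero to the sum. This proves (a). In (b), some list point lies within $r$ of $z$, and its ball of radius $2r$ contains the ball of radius $r$ about $z$. By the choice of $m_\ell$, we get $V_\ell(m_\ell,2r)>0$. Now apply (a). •

Call a block *quiet* if all its values $g_S(y_S^\circ)$ lie within $R$ of its final state. Padding blocks count as quiet and clean. Let $q_\ell$ be the $(\lfloor\eta\ell\rfloor+1)$-th largest of the numbers $\|\xi_{k_i,t}\|$, $i\le\ell$, and put
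$$
\Delta_\ell=q_\ell+3Rs(\ell L).
$$
More than $\eta\ell$ of these numbers are at least $q_\ell$. Taking expectations gives
$$
\mathbb P(q_\ell>r)\le F^+(\ell L,r)/\eta,\qquad \|\Delta_\ell\|_{L^2}\le(\eta^{-1/2}+3R)\,s(\ell L). \tag{6}
$$
Scale $\ell$ is *typical* if $\Delta_\ell\le(1+\varepsilon/2)\rho(\ell L)$ and at most $2\eta\ell$ of the last $\ell$ blocks are not quiet. This property does not depend on the attack.

**Lemma 2.** Suppose $N_t\le N$, and put $\mu=N/L+1$. Every typical scale satisfies
$$
V_\ell(x_t,\Delta_\ell)\ge a-9\eta-2\mu/\ell. \tag{7}
$$

*Proof:* Let $b_i$ be the fraction of outliers in block $i$. We claim that a quiet block with $\|\xi_{k_i,t}\|\le q_\ell$ contributes at least $1-2b_i-2\eta$ to $\ell V_\ell(x_t,\Delta_\ell)$. This is clear for padding blocks.

For a real block, let $S_0$ be its set of clean instants. Either $S_0$ is consistent or $|S_0|<\nu$, so $|\hat S|\ge|S_0|=(1-b_i)L$.

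If $|\hat S\cap S_0|\ge\nu$, then $\|\zeta_i-x_{k_i}\|\le3R$, and hence $\|z_i-x_t\|\le\Delta_\ell$. The contribution is then $\omega_i\ge1-2b_i$.

Otherwise, $1-b_i\le|\hat S|/L\le b_i+\eta$. Thus $2b_i-1+2\eta$ is nonnegative and is an upper bound for $\omega_i$. The contribution is at least $-\omega_i$, and the claim follows.

At most $3\eta\ell$ blocks are not covered by the claim, and each falls short of the claimed bound by at most $2$. The last $\ell$ blocks lie within the last $(\ell+1)L$ instants, so $\sum_{i\le\ell}b_i\le\kappa\ell+\mu$. Summing gives the lower bound $a-8\eta-2\mu/\ell$. Compression costs at most another $\eta$. •

The relevant condition on $\rho$ is
$$
\sum_{j\ge1}\frac{\rho(j)^2}{j}\,F^+(j,\rho(j))<\infty. \tag{8}
$$

**Lemma 3.** Suppose (8) holds. Let $U$ be the largest scale that is not typical at time $t$, with $U=0$ if there is none. Then $U<\infty$ almost surely, and $\rho(UL)^2$ is uniformly integrable over $t$.

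*Proof:* Let $p_\ell$ be the supremum over $t$ of the probability that $\ell$ is not typical. Given the earlier noises, each block fails to be quiet with probability at most $\eta$. Also, $3Rs(\ell L)\le\varepsilon\rho(\ell L)/4$ for large $\ell$. The Azuma–Hoeffding inequality and (6) therefore give, for large $\ell$,
$$
p_\ell\le e^{-2\eta^2\ell}+\eta^{-1}F^+\big(\ell L,(1+\varepsilon/4)\rho(\ell L)\big).
$$
Choose $\gamma>1$ with $\gamma^\beta<1+\varepsilon/4$. For large $\ell$ and every integer $j\in[\ell L,\gamma\ell L]$, monotonicity gives
$$
\rho(\ell L)^2F^+\big(\ell L,(1+\varepsilon/4)\rho(\ell L)\big)\le\rho(j)^2F^+(j,\rho(j)).
$$
The sum of $1/j$ over this interval is at least $\log\gamma$. As $\ell$ ranges over the scales, each $j$ belongs to a bounded number of these intervals. Since $\rho$ grows polynomially, (8) implies $\sum_\ell\rho(\ell L)^2p_\ell<\infty$, where the sum is over scales. Hence $U$ is almost surely finite, and
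$$
\mathbb E\big[\rho(UL)^2\mathbf 1\{U>K\}\big]\le\sum_{\ell>K}\rho(\ell L)^2p_\ell\to0
$$
as $K\to\infty$, uniformly in $t$. •

**Theorem 1.** *Suppose Assumptions 1 and 2 and condition (8) hold. For every $\delta>0$ and $N^*\ge0$, the parameters of the MSF can be chosen so that, for any base filter, $M(N)<\infty$ for all $N$ and*
$$
\limsup_{N\to\infty}\frac{M(N)}{\rho(N/a)^2}\le1+\delta. \tag{9}
$$
*In addition, for every $t$ and every attack with $N_t\le N^*$ almost surely, and in particular on clean data,*
$$
\mathbb E\|\hat x_t-x_t\|^2\le\mathbb E\|\tilde x_t-x_t\|^2+\delta. \tag{10}
$$

*Proof:* Fix $t$ and an attack with $N_t\le N$. We first bound the selected scale. Let $u=\langle\max\{U,2\mu/\eta\}\rangle$. Every scale $\ell\ge u$ is typical, and (7) gives $V_\ell(x_t,\Delta_\ell)\ge a-10\eta>0$. By Lemma 1(b) and (3), for every scale $\ell>Gu$,
$$
\|m_u-x_t\|\le3\Delta_u\le\tfrac92\rho(uL)\le\tfrac\varepsilon2\rho(\ell L)\le r_\ell-\Delta_\ell.
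$$
The ball of radius $r_\ell$ about $m_u$ thus contains the ball of radius $\Delta_\ell$ about $x_t$. Hence $u$ is accepted, and
$$
\hat u\le\ell_1\le\ell_2\le c\max\{U,\mu\}. \tag{11}
$$

Define the deterministic scale $\ell_*=\langle\mu/(a-10\eta)\rangle$, which exceeds $\mu$. For a typical scale $\ell\ge\max\{\ell_1,\ell_*\}$, the right-hand sides of (4) and (7) have a positive sum. Lemma 1(a) then gives
$$
\|m_{\hat u}-x_t\|\le r_\ell+\Delta_\ell. \tag{12}
$$
We distinguish three cases.

*Case 1: $U<\ell_*$ and $\ell_2\ge2\ell_*$.* Then $\ell_2$ is typical and (7) is positive at $\ell_2$. Hence $\|m_{\ell_2}-x_t\|\le3\Delta_{\ell_2}$. Put $\ell=\max\{\ell_1,\ell_*\}$. By (12), the distance from $x_t$ to the ball used in (5a) is at most
$$
r_\ell-r_{\ell_1}+\Delta_\ell\le r_{\ell_*}+\Delta_\ell.
$$
Projection onto a ball is nonexpansive, so
$$
\|\bar x_t-x_t\|\le r_{\ell_*}+\Delta_\ell+3\Delta_{\ell_2}.
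$$
By (11), both $\ell$ and $\ell_2$ lie in $[\ell_*,c\ell_*]$.

*Case 2: $U<\ell_*$ and $\ell_2<2\ell_*$.* Then $G\ell_1<\ell_*$, and (3) gives $r_{\ell_1}\le\varepsilon r_{\ell_*}$. Using (12) at $\ell_*$,
$$
\|\bar x_t-x_t\|\le(1+\varepsilon)r_{\ell_*}+\Delta_{\ell_*}.
$$

*Case 3: $U\ge\ell_*$.* The scale $\ell=\max\{\ell_1,\langle U\rangle\}$ is typical, and it is at most $cU$ by (11). From (12) and (2),
$$
\|\bar x_t-x_t\|\le3r_\ell\le c\rho(UL).
$$

Let $\Delta^*$ be the maximum of $\Delta_\ell$ over the typical scales in $[\ell_*,c\ell_*]$, or zero if there are none. In all cases,
$$
\|\bar x_t-x_t\|\le(1+\varepsilon)^2\rho(\ell_*L)+4\Delta^*+c\rho(UL). \tag{13}
$$
The right-hand side depends on the attack only through $N$.

The interval $[\ell_*,c\ell_*]$ contains a bounded number of scales. By (6) and Assumption 2, $\|\Delta^*\|_{L^2}$ is finite and is $o(\rho(\ell_*L))$ as $N\to\infty$, uniformly in $t$. By Lemma 3, the last term of (13) is bounded in $L^2$. Furthermore,
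$$
\|\hat x_t-\bar x_t\|\le\sigma,\qquad \ell_*L\le\frac{(1+\eta)(N+L)}{a-10\eta}+L.
$$
Thus $M(N)$ is finite, and for every fixed $\sigma$,
$$
\limsup_{N\to\infty}\frac{M(N)^{1/2}}{\rho(N/a)}\le(1+\varepsilon)^2\left(\frac{(1+\eta)a}{a-10\eta}\right)^\beta.
$$
Taking $\varepsilon$ and $\eta$ small gives (9).

It remains to choose $\sigma$. If $\|\bar x_t-x_t\|\le\sigma$, then (5b) projects $\tilde x_t$ onto a ball containing $x_t$, which cannot increase the error. Otherwise $\|\hat x_t-x_t\|\le2\|\bar x_t-x_t\|$. Therefore
$$
\mathbb E\|\hat x_t-x_t\|^2\le\mathbb E\|\tilde x_t-x_t\|^2+4\,\mathbb E\big[\|\bar x_t-x_t\|^2\mathbf 1\{\|\bar x_t-x_t\|>\sigma\}\big].
$$
For $N=N^*$, the first two terms of (13) have a deterministic bound, because $\Delta^*$ involves only typical scales. By Lemma 3, the last expectation tends to zero as $\sigma\to\infty$, uniformly in $t$ and the attack. This proves (10). •

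### D. Optimality Analysis

The same series limits every filter. A filter that is accurate on nearly clean data must follow rare, large excursions of the state, and a burst of outliers can imitate such an excursion.

**Theorem 2.** *Suppose Assumption 2 holds. Then every filter satisfies the following.*

*(a) If $\sum_j\rho(j)^2F^-(j,\rho(j))/j=\infty$, then $\limsup_{N\to\infty}M(N)/\rho(N/a)^2\ge1$.*

*(b) If $\rho(j)^2F^-(j,\rho(j))\to\infty$, then $\liminf_{N\to\infty}M(N)/\rho(N/a)^2\ge1$.*

*Proof:* We may assume $M(1)<\infty$. Fix $0<\theta<\theta'<1$, write $F_j=F^-(j,\rho(j))$, and let
$$
J=\{j\ge1:\ M(aj+1)^{1/2}+s(j)\le\theta\rho(j)\}.
$$
Let $E=\{l:\lfloor\kappa l\rfloor>\lfloor\kappa(l-1)\rfloor\}$. Any $i$ consecutive instants contain between $\kappa i-1$ and $\kappa i+1$ elements of $E$.

Fix $t$ and a trajectory $x$ of (1). For each $j\in J$ with $j\le t$ and $F_j>0$, let $i\le j$ attain the maximum defining $F_j$, and put $k=t-i$. Construct a second trajectory $x^{(j)}$ that shares the states and clean outputs of $x$ through time $k$, and is driven by fresh independent noises afterwards. Form a data record from the clean outputs of $x^{(j)}$ on $E$ and the clean outputs of $x$ elsewhere. Let $\hat x^{(j)}$ be the estimate at time $t$ from this record.

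The record has two readings. As a measurement of $x$, its outliers lie in $E$, so its backlog is at most $1$. As a measurement of $x^{(j)}$, its outliers lie in $(k,t]\setminus E$, so its backlog is at most $aj+1$.

Put $Z=\max_j\|\hat x^{(j)}-x_t\|$. An attack on $x$ may present the record that attains this maximum. The first reading therefore gives
$$
\mathbb EZ^2\le M(1). \tag{14}
$$

Now fix $j$. Let $\phi=\Phi_{k,t}(x_k)$ and $B=\{\|x_t-\phi\|>\rho(j)\}$. Let $\pi$ be the conditional probability of $B$ given the shared past, so that $\pi\ge F_j$. Define a probability measure by $d\mathbb Q=(\mathbf 1_B/\pi)\,d\mathbb P$.

This density has conditional mean one given the shared past and the fresh noises. Hence $x^{(j)}$ and its noises keep their original law under $\mathbb Q$. The second reading and the triangle inequality give
$$
\|\hat x^{(j)}-\phi\|_{L^2(\mathbb Q)}\le M(aj+1)^{1/2}+s(j)\le\theta\rho(j).
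$$
By Markov's inequality, the event $B'=\{\|\hat x^{(j)}-\phi\|\le\theta'\rho(j)\}$ has $\mathbb Q$-probability at least $c_0=1-(\theta/\theta')^2$. On $B\cap B'$ we have $Z>(1-\theta')\rho(j)$. Consequently,
$$
\mathbb P\big(Z>(1-\theta')\rho(j)\big)\ge\mathbb P(B\cap B')=\mathbb E_{\mathbb Q}[\pi\mathbf 1_{B'}]\ge c_0F_j. \tag{15}
$$

Since $t$ is arbitrary, (14), (15) and Markov's inequality show that $\rho(j)^2F_j$ is bounded on $J$. Multiplying (15) by $\rho(j)^2/j$, summing, and using (2), we also get
$$
c_0\sum_{j\in J,\ j\le t}\frac{\rho(j)^2F_j}{j}
\le\mathbb E\sum_{j:\ \rho(j)<Z/(1-\theta')}\frac{\rho(j)^2}{j}
\le\frac{cM(1)}{(1-\theta')^2}.
$$
Thus the series in (a), restricted to $J$, converges.

If the conclusion of (a) fails, then for some $\theta<1$ the set $J$ contains all large integers. This contradicts divergence. If the conclusion of (b) fails along a sequence of values $N$, then for some $\theta<1$ the integers $\lfloor(N-1)/a\rfloor$ eventually belong to $J$. This contradicts $\rho(j)^2F_j\to\infty$. •

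For homogeneous systems, the two theorems give an exact formula.

**Corollary 1.** *For a homogeneous system satisfying Assumptions 1 and 2,*
$$
\inf_{\text{filters}}\ \limsup_{N\to\infty}\frac{M(N)}{\rho(N/a)^2}
=\inf\Big\{\gamma^2:\ \gamma>0,\ \sum_{j\ge1}\frac{\rho(j)^2}{j}F(j,\gamma\rho(j))<\infty\Big\},
$$
*where $\inf\emptyset=\infty$.*

*Proof:* The series is nonincreasing in $\gamma$. Apply Theorem 1 to $\gamma\rho$ when it converges, and Theorem 2(a) when it diverges. •

**Remark 1.** When $\kappa=0$, the set $E$ is empty and $Z$ is the error on clean data. The only attack in the proof is then a single uninterrupted burst. It replays a simulated trajectory and needs to know only the state at its onset. Knowledge of future noises is used only in part (a) with $\kappa>0$, to select the worst record. •

### E. Recursive Implementation

As written, the MSF stores every block. This can be avoided when dead reckoning is linear in finitely many features. We count operations on real numbers, and treat evaluations of $\rho$, $g_S$ and the maps below as unit operations.

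**Theorem 3.** *Suppose $\Phi_{k,t}(x)=B_t\psi_k(x)$, where the $B_t$ are matrices and the maps $\psi_k$ take values in a fixed Euclidean space. Then, apart from the base filter, the MSF of Theorem 1 can be run deterministically with $(\log t)^{O(1)}$ stored numbers and $(\log t)^{O(1)}$ operations at time $t$.*

*Proof:* We use the following result of Bagchi, Chaudhary, Eppstein and Goodrich [17, Sec. 4]. For a stream of points in a fixed dimension and a fixed $\eta'>0$, one can deterministically maintain a weighted subset that gives the count in every half-space to within $\eta'$ times the stream length. The memory and update time are polylogarithmic in that length.

Each weight $\omega$ is a multiple of $1/L$. A block ending at $k$ inserts $L\omega$ copies of $\psi_k(\zeta)$ into the stream. Sets of the form $\{\psi:\|B_t\psi-z\|^2\le r^2\}$ and their complements become half-spaces once the quadratic monomials of $\psi$ are appended. A summary with $\eta'=\eta/4$ of at most $\ell$ blocks therefore gives their contribution to $V_\ell$ to within $\eta/2$, at all later times.

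For each integer $h\ge0$, start a summary whenever the number of completed blocks is a multiple of $2^h$, and keep it for $\lceil8\cdot2^h/\eta\rceil$ blocks. Summaries with the same start are identified, so the one started at time zero is kept forever. Only $O(\log t)$ summaries are alive at time $t$.

For a scale $\ell\le\lfloor t/L\rfloor$, take the largest $h$ with $2^h\le\max\{1,\eta\ell/4\}$. Some live summary covers the last $\ell$ blocks except for at most $\eta\ell/4$ of the oldest. For a larger scale, use the summary started at zero, and represent the padding by the single weighted point $z_\infty=\Phi_{0,t}(x_0)$. In both cases the vote error is below $\eta$.

For $\ell>t/\eta$, drop the real blocks altogether, which changes the vote by at most $\eta$. On these scales $m_\ell=z_\infty$, and the inequality in (4) reduces to $\|m_u-z_\infty\|\le r_\ell$. It needs checking only at the smallest such $\ell>Gu$, and the first scale above $t/\eta$ is accepted. Thus only $O(\log t)$ scales are examined. Each median and each test takes time polynomial in the summary size. •

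## III. MSF for Linear Systems

We now evaluate the optimum for
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+d_k+v_k.
$$
Each noise sequence is i.i.d., and $w_k$ has mean zero and covariance $Q$. The law of $v_k$ is arbitrary.

**Assumption 3.** The matrix $A$ is invertible with spectral radius one, and $(A,C)$ is observable. No quotient of two distinct eigenvalues of $A$ is a root of unity.

This includes random-walk, constant-velocity and constant-acceleration models with position measurements.

Assumption 3 implies Assumption 1, by Schmidt's theorem [18]. That theorem concerns nonzero linear recurrence sequences of order at most $n$, indexed by $\mathbb Z$, in which no quotient of distinct characteristic roots is a root of unity. It states that each has fewer than $\nu$ zeros, with $\nu$ depending only on $n$. For $x\ne0$, some coordinate of $CA^lx$ is such a sequence. Hence the stacked matrix $(CA^{l-k})_{l\in S}$ is injective whenever $|S|=\nu$. Let $g_S$ be a left inverse. Then $g_S(y_S^\circ)-x_k$ is a linear function of the noises in the block, with the same law in every block, so a suitable $R$ exists.

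With $\Phi_{k,t}(x)=A^tA^{-k}x$, the system is homogeneous and Theorem 3 applies. Let $m$ be the size of the largest Jordan block of $A$ on the unit circle, and put
$$
\Sigma_j=\sum_{i=0}^{j-1}A^iQ(A^i)^\top,\qquad P_\tau=\bar\lambda(\Sigma_{\lceil\tau\rceil}).
$$
The Jordan form gives $A^i=i^{m-1}\big(\sum_\lambda\lambda^iE_\lambda+o(1)\big)$. Here the sum is over the unit-circle eigenvalues, $E_\lambda A=\lambda E_\lambda$, and some $E_\lambda$ is nonzero. The cross terms average to zero, so
$$
j^{1-2m}\Sigma_j\to\frac1{2m-1}\sum_\lambda E_\lambda QE_\lambda^*.
$$
If $(A,Q^{1/2})$ is controllable, this limit is nonzero, because the nonzero rows of $E_\lambda$ are left eigenvectors of $A$. In that case
$$
P_j\sim cj^{2m-1},\qquad s(j)=O(j^{m-1/2}). \tag{16}
$$

### A. Gaussian Process Noise

**Theorem 4.** *Suppose Assumption 3 holds, $w_k$ is Gaussian, and $(A,Q^{1/2})$ is controllable. Put $\tau=N/(1-2\kappa)$. Every filter satisfies*
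$$
\liminf_{N\to\infty}\frac{M(N)}{2P_\tau\log P_\tau}\ge1.
$$
*For every $\delta>0$, there is an MSF satisfying (10) for which the limit superior of this ratio is at most $1+\delta$.*

*Proof:* For $\gamma>0$, let $\rho(j)^2=\gamma P_j\log(2+P_j)$. Assumption 2 follows from (16). If $g$ is a standard normal vector in $\mathbb R^n$, then
$$
\mathbb P(|g_1|>z)\le F(j,z\sqrt{P_j})\le\mathbb P(\|g\|>z).
$$
Both bounds are $\exp(-(1+o(1))z^2/2)$. Therefore $\rho(j)^2F(j,\rho(j))=P_j^{1-\gamma/2+o(1)}$. Theorem 1 applies for $\gamma>2$, and Theorem 2(b) applies for $\gamma<2$. Let $\gamma\to2$. •

**Remark 2.** The logarithm comes from not knowing the duration. Consider a scalar Gaussian random walk observed in Gaussian noise, with $N\ge1$ known. A strict majority of the last $\lfloor2N/a\rfloor+1$ measurements, padded with $x_0$, is clean. Their median thus lies between two clean measurements, and Doob's inequality shows that its mean-square error is $O(N)$. By Theorem 4, no single filter achieves this order for all $N$. •

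### B. Heavy-Tailed Process Noise

**Theorem 5.** *Suppose Assumption 3 holds and $w_k$ is symmetric. Suppose that, for some $\alpha>2$ and $c_1,c_2>0$,*
$$
c_1r^{-\alpha}\le\mathbb P(|e^\top w_k|>r)\le c_2r^{-\alpha}
$$
*for all unit vectors $e$ and all $r\ge1$. Then*
$$
\inf_{\text{filters}}\ \limsup_{N\to\infty}\frac{\log M(N)}{\log N}
=\max\left\{2m-1,\ \frac{2\alpha(m-1)+2}{\alpha-2}\right\}.
$$
*This exceeds the dead-reckoning exponent $2m-1$ exactly when $\alpha<4m$.*

*Proof:* The tail assumption gives $Q>0$, so (16) holds. Take $\rho(j)=j^\beta$ with $\beta>m-1/2$, which satisfies Assumption 2. The error $\xi_{0,j}$ has the law of $\sum_{i<j}A^iw_i$, and $\|A^i\|\asymp(1+i)^{m-1}$. Hence
$$
\sum_{i<j}\mathbb P(\|A^iw_i\|>j^\beta)\asymp\pi_j:=j^{1+\alpha(m-1)-\alpha\beta},
$$
and $\pi_j\to0$.

For independent symmetric vectors, Lévy's inequality [19, Prop. 2.3] states that $\mathbb P(\max_i\|X_i\|>r)\le2\mathbb P(\|\sum_iX_i\|>r)$. This gives $F(j,\rho(j))\ge c\pi_j$.

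For independent centered real variables of total variance $B$, and any $q\ge1$, the Fuk–Nagaev inequality [20] states that
$$
\mathbb P\Big(\Big|\sum_iX_i\Big|\ge r\Big)\le\sum_i\mathbb P(|X_i|\ge r/q)+2e^q\Big(1+\frac{r^2}{qB}\Big)^{-q}.
$$
Apply it to each coordinate and each horizon up to $j$, with $r=j^\beta/\sqrt n$. Since $B=O(j^{2m-1})$, the last term is $O(\pi_j)$ for a large fixed $q$. Thus $F(j,\rho(j))\asymp\pi_j$, and
$$
\rho(j)^2F(j,\rho(j))\asymp j^{(\alpha-2)(\beta_0-\beta)},\qquad \beta_0=\frac{\alpha(m-1)+1}{\alpha-2}.
$$
Theorem 1 applies when $\beta>\max\{m-1/2,\beta_0\}$, and Theorem 2(b) applies when $m-1/2<\beta<\beta_0$.

Finally, an attack that sets the first $N$ measurements to zero shows that $M(N)\ge\mathrm{tr}\,\Sigma_N\ge cN^{2m-1}$ for every filter. These bounds give the formula. The inequality $\beta_0>m-1/2$ rearranges to $\alpha<4m$. •

For a constant-velocity model, for instance, the critical tail index is eight. Finite variance is therefore far from enough to keep the penalty logarithmic.

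## IV. Application Example

Consider the wheeled robot of [1] with constant speed and turn rate. Write its position as $p_k\in\mathbb C$ and its unwrapped heading as $\theta_k\in\mathbb R$:
$$
p_{k+1}=p_k+be^{\mathrm i\theta_k}+w_k^p,\qquad \theta_{k+1}=\theta_k+\varphi+w_k^\theta.
$$
Here $w_k^p\sim\mathcal N(0,q_pI_2)$ and $w_k^\theta\sim\mathcal N(0,q_\theta)$ are independent, with $q_p,q_\theta>0$. GPS and a compass measure the state $(p_k,\theta_k)\in\mathbb R^3$ with i.i.d. noise, and both may be corrupted. Define
$$
\chi=e^{\mathrm i\varphi-q_\theta/2},\qquad
q_*=q_p+\frac{b^2(1-|\chi|^2)}{2|1-\chi|^2},\qquad
\Lambda=\max\{q_*,q_\theta\}.
$$

**Theorem 6.** *For this robot, with $\tau=N/(1-2\kappa)$, every filter satisfies*
$$
\liminf_{N\to\infty}\frac{M(N)}{2\Lambda\tau\log\tau}\ge1.
$$
*For every $\delta>0$, there is an MSF satisfying (10) for which the limit superior of this ratio is at most $1+\delta$. It has the cost stated in Theorem 3.*

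*Proof:* Assumption 1 holds with $\nu=1$ and $g_{\{k\}}(y_k)=y_k$, because the drift per step is bounded. The conditional mean is
$$
\Phi_{k,k+j}(p,\theta)=\Big(p+be^{\mathrm i\theta}\frac{1-\chi^j}{1-\chi},\ \theta+j\varphi\Big).
$$
It is uniformly Lipschitz. It factors as Theorem 3 requires, with
$$
\psi_k(p,\theta)=\Big(p+\frac{be^{\mathrm i\theta}}{1-\chi},\ \chi^{-k}e^{\mathrm i\theta},\ \theta-k\varphi,\ 1\Big).
$$
The system is homogeneous, by invariance under rigid motions.

Put $e_k=e^{\mathrm i\theta_{k+1}}-\chi e^{\mathrm i\theta_k}$. Summing this identity gives
$$
\xi_{0,j}=\sum_{k<j}X_k+O(1),\qquad X_k=\Big(\frac{be_k}{1-\chi}+w_k^p,\ w_k^\theta\Big),
$$
where the remainder has a deterministic bound. Each $X_k$ is a martingale difference and is the sum of a bounded vector and a Gaussian vector. In particular, $s(j)=O(\sqrt j)$.

The conditional covariance $\Gamma(\theta_k)$ of $X_k$ is a trigonometric polynomial in $\theta_k$. Since $\mathbb E|e_k|^2=1-|\chi|^2$, its average over one period is $\bar\Gamma=\mathrm{diag}(q_*,q_*,q_\theta)$. In conditional expectation, one heading step multiplies $e^{\mathrm il\theta}$ by $e^{\mathrm il\varphi-l^2q_\theta/2}$, which differs from one for $l\ne0$. Hence there is a matrix trigonometric polynomial $\Psi$ with
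$$
\Psi(\theta)-\mathbb E\Psi(\theta+\varphi+w_k^\theta)=\Gamma(\theta)-\bar\Gamma.
$$
For small $\lambda\in\mathbb R^3$, a Taylor expansion now gives, uniformly in the past,
$$
\mathbb E\Big[e^{\lambda^\top X_k+\frac12\lambda^\top(\Psi(\theta_{k+1})-\Psi(\theta_k))\lambda}\,\Big|\,\text{past}\Big]
=e^{\frac12\lambda^\top\bar\Gamma\lambda+O(\|\lambda\|^3)}.
$$
The terms containing $\Psi$ telescope, so
$$
\log\mathbb Ee^{\lambda^\top\xi_{0,j}}=\tfrac j2\lambda^\top\bar\Gamma\lambda+O(j\|\lambda\|^3+\|\lambda\|). \tag{17}
$$

Let $\rho(j)^2=\gamma\Lambda j\log(2+j)$, and use (17) with $\lambda$ of order $\sqrt{(\log j)/j}$. The Gärtner–Ellis theorem [21, Thm. 2.3.6] shows that $\xi_{0,j}/\sqrt{j\log j}$ obeys a large deviation principle with speed $\log j$ and rate $z^\top\bar\Gamma^{-1}z/2$. Hence
$$
\mathbb P(\|\xi_{0,j}\|>\rho(j))=j^{-\gamma/2+o(1)}.
$$
Chernoff's bound from (17), applied on arbitrarily fine finite nets of directions, gives the same upper bound for $\mathbb P(\|\xi_{0,i}\|>\rho(j))$, uniformly in $i\le j$. Therefore $\rho(j)^2F(j,\rho(j))=j^{1-\gamma/2+o(1)}$. Apply Theorem 1 for $\gamma>2$ and Theorem 2(b) for $\gamma<2$. •

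**Remark 3.** On this robot, the IS-EKF has $M(N)\ge cN^2$ for large $N$. This holds for all admissible saturation parameters and all tuning covariances $Q_0>0$ and diagonal $R_0>0$.

To see this, consider an initial burst that holds the position innovations at zero and the heading innovation at one. The two recursions in [1] then drive the heading saturation bound to a positive limit. The gain is $P_{k|k}R_0^{-1}$, where $P_{k|k}\ge(Q_0^{-1}+R_0^{-1})^{-1}$. Each update therefore adds at least a fixed positive amount to the heading estimate, and the bias grows linearly. The MSF prevents this accumulation by testing the total displacement at every time scale. •

## V. Conclusion

This paper determined the cost of not knowing how long measurement outliers have lasted. For homogeneous systems with polynomial drift that satisfy Assumption 1, a series built from the tail of the dead-reckoning error gives the optimal growth and its constant. For the nondegenerate linear systems of Section III, the cost is a factor $2\log P$ on the largest dead-reckoning variance under Gaussian process noise. Under symmetric power-law noise, it is polynomial when the tail index is below $4m$. Saturation over many time scales approaches these limits, with an arbitrarily small loss on clean data.

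The sharp statements are asymptotic in the duration. The design constants, including the cost of Step 1, can be large when $\delta$ is small, and we have not optimized them. Exponentially unstable systems are outside the theory, and for nonhomogeneous systems the upper and lower bounds need not agree.
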